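# Robust Learning without a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that hands its bidding to a learning algorithm rarely knows how long the algorithm will run. Okumura (2026) shows that an algorithm that is told the horizon $T$ can learn optimally against stationary platforms and still keep the firm's static information rent against adaptive ones. We determine how much of this protection survives without that input. With a fixed number $K$ of actions, every horizon-free algorithm with uniformly sublinear regret under stationarity permits asymptotic full surplus extraction. If its regret is $O(T^\gamma)$ with $\gamma<1$, its expected per-period rent against a revenue-maximizing principal is $O(K^{-\log^*T})$, where $\log^*$ is the iterated logarithm. We construct a prior-free algorithm with regret $O(\sqrt{T\log\log T})$ that attains this order of rent for every prior with a bounded density. For $K\ge3$, the exponent of $\log\log T$ cannot be lowered: regret $O(\sqrt T(\log\log T)^\beta)$ with $\beta<1/2$ limits the rent to a negative power of $\log\log\log T$.

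## 1 Introduction

Relationships between firms and platforms are usually open-ended. An advertiser switches on a bidding tool and leaves it running for as long as the product sells. Meanwhile, the platform watches the bids and may use them to tailor its terms.

Okumura (2026) shows that the advertiser can defend himself. His algorithm, UE-SE-T, records the platform's terms before acting on the advertiser's valuation, and leaves for good if the terms later change. It has regret $\widetilde O(\sqrt T)$ against stationary policies and secures each type's static information rent against a revenue-maximizing platform. Its exploration phase and its tests are calibrated to the horizon $T$. In bandit problems, such a dependence can often be removed at little cost. Can it be removed here? If it cannot, how long can the advertiser keep a rent?

We study these questions in the same model, with $K$ actions and algorithms that do not take $T$ as an input. We obtain three results.

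First, the horizon is indispensable. Every horizon-free algorithm that learns optimally under stationarity permits asymptotic full surplus extraction (Theorem 1). The principal needs to know only the algorithm's regret bound. If that bound is $O(T^\gamma)$ with $\gamma<1$, she collects all but $\varepsilon$ of each type's value once $T$ exceeds a tower of twos of height $\log_K(1/\varepsilon)+O(1)$.

Second, this height is correct up to an additive constant. We construct a horizon-free algorithm with regret $O(\sqrt{T\log\log T})$ that retains an expected rent of order $K^{-\log^*T}$ under every prior with a bounded density (Theorem 3). For such priors, the best rent available to horizon-free algorithms with regret $O(T^\gamma)$, $1/2<\gamma<1$, is therefore

$$\Theta\big(K^{-\log^*T}\big).$$

Third, slightly faster learning destroys this protection. If $K\ge3$ and regret is $O(\sqrt T(\log\log T)^\beta)$ with $\beta<1/2$, a horizon triply exponential in a power of $1/\varepsilon$ suffices for extraction (Theorem 2). This applies to every horizon-free algorithm with the exact minimax rate $O(\sqrt T)$.

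Section 2 gives an example. Sections 3 and 4 set out the model and the criteria. Section 5 contains the impossibility results, and Section 6 the algorithm. Sections 7 and 8 discuss and conclude. Proofs are collected in the Appendix.

### 1.1 Related literature

■ **Protecting private information while learning.** The model and the idea of pairing type-independent exploration with statistical tests and opting out come from Okumura (2026). He proves full extraction against all no-external-regret algorithms and three standard stochastic bandit algorithms. The December version of his paper also shows that his long-run rent guarantees are Pareto optimal. In both versions, the protective algorithms receive $T$. Our impossibility result needs no adversarial regret guarantee and no particular form of algorithm, and we match its rate.

■ **Exploiting learners.** Braverman et al. (2018) and Deng et al. (2019) study optimal play against no-regret learners. Brown et al. (2023) use an anytime *adversarial* regret guarantee to simulate best-response queries. We simulate such queries from a guarantee that holds only under stationarity. Each query then costs one exponentiation of the elapsed time, and our algorithm shows that this cost is unavoidable.

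■ **Bandits with an unknown horizon.** Salomon and Audibert (2011) show that anytime policies cannot match the regret tails of policies that know the horizon. Like theirs, our argument treats early observations as bad luck, through a change of measure in the tradition of Lai and Robbins (1985). Our search procedure adapts probabilistic bisection (Horstein, 1963), and our algorithm builds on successive elimination (Even-Dar et al., 2006). Factors of $\log\log$ are familiar from sequential testing (Farrell, 1964; Jamieson et al., 2014), although regret minimization alone does not require them (Degenne and Perchet, 2016). Theorem 2 uses the second-moment method for mixtures (Ingster and Suslina, 2003).

## 2 A motivating example: a price increase that looks like bad luck

An advertiser has value $\theta_1$ or $\theta_2$, where $0<\theta_1<\theta_2<1/2$. In each period he either buys an impression or stays out. The platform charges $0$ or $1/2$ at random and controls the mean price. Every mean price in $(0,1/2)$ can thus produce every finite sequence of bills.

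■ **Probing.** The platform sets the mean price to $(\theta_1+\theta_2)/2$. An algorithm that learns optimally will mostly buy if the value is high and mostly stay out if it is low. After some number $n$ of periods, the platform has a reliable estimate $\hat\theta$. If the algorithm does not know $T$, then $n$ need not depend on $T$.

■ **Extraction.** The platform now moves the mean price to $\hat\theta-\varepsilon$. The advertiser may notice the change, but he cannot leave permanently. A stationary platform with the new price would have produced the first $n$ bills with probability at least $\kappa^n$, for some $\kappa>0$. Leaving would then cost him expected regret of order $\kappa^n\varepsilon T$, which is linear in $T$.

An algorithm that knows $T$ escapes by concealing the value for $\sqrt T$ periods, which makes $\kappa^n$ negligible. A horizon-free algorithm must eventually return. It can, however, wait for a time exponential in $n$, and it can do so again after each further probe. These repeated delays produce the tower.

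## 3 Model

### 3.1 The agent and horizon-free algorithms

The agent has actions $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$, and a fixed private type $\theta\in\Theta\subseteq[0,1/2)$. The set $\Theta$ may be finite, as in Okumura (2026), or the whole interval.

A *mechanism* is a pair $x:\mathcal A\to\{0,1\}$, $p:\mathcal A\to[0,1/2]$ with $x(0)=p(0)=0$. Action $0$ is the opt-out action, and the others are *trading actions*. In period $t$, the agent picks $a_t$ and the principal simultaneously picks $(x_t,p_t)$. The agent earns $\theta x_t(a_t)-p_t(a_t)$, and the principal earns $p_t(a_t)$. The agent sees $x_t(a_t)$ and $p_t(a_t)$. The principal sees $a_t$.

**Definition 1 (Horizon-free algorithm).** A *horizon-free algorithm* assigns to each type, measurably, one behavioral strategy for the infinitely repeated game. At horizon $T$, the agent follows its first $T$ periods.

### 3.2 Stationary and adaptive principals

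A *stationary* principal draws mechanisms i.i.d. from a distribution $\mu$ unknown to the agent. An *adaptive* principal may use any behavioral strategy. She knows the algorithm and $T$, and holds a prior $\pi$ that the agent does not know.

Given the two strategies, let $\bar u_T(\theta)$ and $\bar v_T(\theta)$ be the expected time-average payoff and payment of type $\theta$. Then

$$\bar u_T(\theta)+\bar v_T(\theta)\le\theta. \tag{1}$$

We call $\mathbb E_\pi\bar v_T(\theta)$ the *revenue* and $\mathbb E_\pi\bar u_T(\theta)$ the *rent*.

■ **Notation.** Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and $\log^*T=\min\{k:\operatorname{tow}(k)\ge T\}$. Other logarithms are natural, and $\operatorname{llog}T=\log\log(T+16)$. The length of an interval $I$ is $|I|$. Constants may depend on $K$ unless they are called absolute.

## 4 Goal setting: optimal learning and lasting rents

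Let $\Delta_\mu(a,\theta)\in[0,1]$ be the *gap* of action $a$: the amount by which its expected payoff under $\mu$ falls short of the best action's.

**Definition 2 (Optimal learning under stationarity).** An algorithm has *regret bound* $R$ if, for every $T$, every $\theta\in\Theta$ and every stationary $\mu$,

$$\mathbb E\sum_{t=1}^T\Delta_\mu(a_t,\theta)\le R(T).$$

It achieves *OLS* if it has a regret bound $R(T)=o(T)$.

A principal's strategy is *$\delta$-optimal* at horizon $T$ if its revenue is within $\delta$ of the supremum. We use two robustness criteria from Okumura (2026).

- An algorithm *fails weak extraction robustness* if, for every $\varepsilon>0$ and all large $T$, some strategy gives $\bar v_T(\theta)>\theta-\varepsilon$ for all $\theta\in\Theta$.
- For finite $\Theta$, *no dynamic rent extraction* (no-DRE) requires $\liminf_T\bar u_T(\theta)\ge(\theta-p^*(\pi))^+$ for every type, every full-support $\pi$ and every $o(1)$-optimal sequence of strategies. Here $p^*(\pi)$ is the highest revenue-maximizing posted price.

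Both criteria turn out to be unattainable. We therefore also ask how slowly the rent can vanish.

## 5 Limits of horizon-free algorithms

### 5.1 All algorithms that achieve OLS

**Theorem 1.** *Let $R(T)=o(T)$. For each $k\ge1$ there are a principal's strategy and a time $T_k$, depending only on $(k,K,R)$, such that every horizon-free algorithm with regret bound $R$ satisfies*

$$\bar v_T(\theta)\ge\theta-C_0K^{-k}\qquad\text{for all }\theta\in\Theta,\ T\ge T_k.$$

*Here $C_0$ is an absolute constant. If $R(T)=O(T^\gamma)$ with $\gamma<1$, then $T_k\le\operatorname{tow}(k+k_R)$, where $k_R$ depends only on $K$ and $R$.*

The principal runs $k$ stages. In each, she offers a stationary menu whose $K$ actions are optimal for $K$ consecutive intervals of types, and waits until the agent must respond to it. She cannot afford to make the early answers highly reliable, because extra time spent early is exponentiated in every later stage. Instead, she keeps weights on the types and lets later answers correct earlier mistakes.

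**Corollary 1.** *Every horizon-free algorithm that achieves OLS fails weak extraction robustness. If $\Theta$ is finite and contains two positive types, it also fails no-DRE.*

In particular, no way of restarting UE-SE-T with growing guesses of the horizon can preserve both of its guarantees.

### 5.2 Algorithms near the minimax rate

**Theorem 2.** *Let $K\ge3$ and $0\le\beta<1/2$. Suppose that a horizon-free algorithm has regret bound $R(T)=O(\sqrt T(\operatorname{llog}T)^\beta)$. Then there is a constant $C$ such that, for all large $T$, some principal's strategy gives*

$$\bar v_T(\theta)\ge\theta-C(\log\log\log T)^{-(1-2\beta)/7}\qquad\text{for all }\theta\in\Theta.$$

Two identical actions occasionally show empirical differences of order $\sqrt{\operatorname{llog}t/t}$ by chance. An algorithm covered by Theorem 2 must react to true differences smaller than this. The principal can therefore hide each probe at a randomly chosen time scale. She learns the type without a detectable departure from stationarity, and changes her terms visibly only once.

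## 6 A robust horizon-free algorithm

### 6.1 Pooled elimination with restarts

Our algorithm, *PE-R*, maintains an interval $I\ni\theta$, called the *pool*, and a set $S$ of *active* actions. All types in the pool have acted identically so far. Initially $I=[0,1/2)$.

The algorithm runs through levels $k=1,2,\dots$, with parameters

$$L_1=8K^2,\qquad L_{k+1}=2^{L_k}.$$

A level ends only when a test fails. The next level inherits the pool and uses fresh data.

Consider a level with parameter $L$. The agent first opts out for $L^6$ periods and sets $S=\mathcal A$. He then runs epochs $j=1,2,\dots$. Put

$$\ell_j=16(L+\lceil\log j\rceil),\qquad \tau_j=6\cdot2^{-j},\qquad B_j=25KL\ell_j2^j.$$

Let $e_j(a)$ be the last epoch $i\le j$ at whose start $a$ was active. Epoch $j$ has four steps, with all ties broken by a fixed rule.

**Step 1 (sampling and loss test).** In a fixed order, play each action $a\in\mathcal A$, active or not, $\ell_j2^{j+e_j(a)}$ times. End the level immediately if the running sum of $(\inf I)\,x_t(a_t)-p_t(a_t)$ over this epoch falls below $-B_j$. Otherwise, let $\hat m_j(a)=(\hat x_j(a),\hat p_j(a))$ be this epoch's average outcome for $a$, and put $\hat u_a(z)=z\hat x_j(a)-\hat p_j(a)$.

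**Step 2 (consistency test).** End the level if $\|\hat m_j(a)-\hat m_i(a)\|>2\cdot2^{-i}$ for some $a$ and some $i\le e_j(a)$. Here $\|(x,p)\|=|x|+|p|$.

**Step 3 (splitting).** Write $s(S)=\max_S\hat x_j-\min_S\hat x_j$. While $s(S)|I|>L\tau_j$, sort $S$ by $\hat x_j$ and cut it at the largest gap into a lower part $S^-$ and an upper part $S^+$. Define

$$\varphi(z)=\max_{a\in S^+}\hat u_a(z)-\max_{a\in S^-}\hat u_a(z),$$

and replace $(I,S)$ by the pair below whose interval contains $\theta$:

$$\big(I\cap\{\varphi<-\tau_j\},\,S^-\big),\qquad\big(I\cap\{|\varphi|\le\tau_j\},\,S\big),\qquad\big(I\cap\{\varphi>\tau_j\},\,S^+\big).$$

The second outcome is called a *middle move*.

**Step 4 (elimination).** Remove every $a\in S$ such that $\hat u_a(z)<\max_{b\in S}\hat u_b(z)-\tau_j$ for all $z\in I$.

The function $\varphi$ is increasing, with slope at least $s(S)/K$. The three sets in Step 3 are therefore intervals, and the middle one has length at most

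$$2K\tau_j/s(S)<2K|I|/L. \tag{2}$$

A middle move ends the loop, and any other move shrinks $S$. Hence Step 3 terminates.

### 6.2 Guarantees

The type enters only in Step 3. Apart from thin middle intervals, separated pools receive disjoint sets of active actions, so each level divides a pool into at most $K$ pieces. Inactive actions are still sampled, which allows mistaken eliminations to be detected. Under stationarity a restart is exponentially unlikely in $L$, which pays for an exponentially more cautious next level. As a result, at most $\log^*T$ levels can sample by time $T$.

**Theorem 3 (Properties of PE-R).** *There is a constant $C$, depending only on $K$, such that the following hold for every $T$.*

1. *For every type in $[0,1/2)$, regret under stationarity is at most $C\sqrt{T\operatorname{llog}T}$.*
2. *Against every principal, every type has $\bar u_T(\theta)\ge-CT^{-1/7}$.*
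3. *For all $D\ge1$ and $\rho\in(0,1/2]$, there is $c=c(K,D,\rho)>0$ with the following property. If $\pi(I)\le D|I|+cK^{-\log^*T}$ for every interval $I$, then every principal's strategy with revenue at least $\rho$ leaves rent at least*

$$cK^{-\log^*T}-CT^{-1/7}.$$

Part 3 does not require the principal to optimize. It covers every prior with a bounded density. It also covers the uniform prior on the finite grid $\{i/(2n):0\le i<n\}$ whenever $n\ge K^{\log^*T}/c$, with $D=2$.

**Corollary 2 (The optimal rent).** *Let $\Theta=[0,1/2)$, let $\pi$ have a bounded density, and let the principal play a $1/T$-optimal strategy at each horizon $T$. As $T\to\infty$:*

1. *Every horizon-free algorithm with regret $O(T^\gamma)$, $\gamma<1$, has rent at most $O(K^{-\log^*T})$.*
2. *PE-R has rent $\Theta(K^{-\log^*T})$.*
3. *If $K\ge3$, every horizon-free algorithm with regret $O(\sqrt T(\operatorname{llog}T)^\beta)$, $\beta<1/2$, has rent at most $o(K^{-\log^*T})$.*

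## 7 Discussion: what the horizon provides

Knowing $T$ allows an algorithm to disregard histories whose probability under stationarity is far below $1/T$. This is why it can afford to leave permanently. A horizon-free algorithm cannot disregard any history of positive probability forever, so it can only postpone trade.

Criteria stated as limits treat all such postponements alike. By Corollary 1, they reject every horizon-free algorithm that achieves OLS. Rates distinguish among these algorithms, and they are sensitive to factors hidden by $\widetilde O$ notation. For $K\ge3$, moving from regret $\sqrt{T\operatorname{llog}T}$ to regret $\sqrt T$ shortens the longest possible delay from a tower of growing height to at most three exponentials.

Our positive result has limits. It concerns expected rent under a diffuse prior, whereas no-DRE protects each type. Its constants are large, and we do not propose PE-R for practical use.

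## 8 Conclusion

An agent who must learn at every horizon eventually gives up his information rent. With $K$ actions, polynomially vanishing average regret and a prior with a bounded density, the slowest possible decay is $\Theta(K^{-\log^*T})$.

Two questions remain open. We do not know the optimal rent under regret $O(\sqrt T)$, for which Theorem 2 gives only an upper bound. We also do not know whether the $\log\log T$ factor in Theorem 3 is needed when $K=2$.

## References

Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a No-Regret Buyer," *ACM Conference on Economics and Computation*, 2018.

Brown, W., J. Schneider, and K. Vodrahalli, "Is Learning in Games Good for the Learners?," *Advances in Neural Information Processing Systems*, 2023.

Degenne, R. and V. Perchet, "Anytime Optimal Algorithms in Stochastic Multi-Armed Bandits," *International Conference on Machine Learning*, 2016.

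Deng, Y., J. Schneider, and B. Sivan, "Strategizing against No-regret Learners," *Advances in Neural Information Processing Systems*, 2019.

Even-Dar, E., S. Mannor, and Y. Mansour, "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems," *Journal of Machine Learning Research*, 2006, 7.

Farrell, R. H., "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests," *Annals of Mathematical Statistics*, 1964, 35.

Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 1963, 58.

Horstein, M., "Sequential Transmission Using Noiseless Feedback," *IEEE Transactions on Information Theory*, 1963, 9.

Ingster, Yu. I. and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

Jamieson, K., M. Malloy, R. Nowak, and S. Bubeck, "lil' UCB: An Optimal Exploration Algorithm for Multi-Armed Bandits," *Conference on Learning Theory*, 2014.

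Lai, T. L. and H. Robbins, "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics*, 1985, 6.

Okumura, K., "Robust Learning with Private Information," arXiv:2505.05341, versions of February 10 and December 2, 2026.

Salomon, A. and J.-Y. Audibert, "Robustness of Anytime Bandit Policies," arXiv:1107.4506, 2011.

# Appendix

## A Preliminaries

### A.1 Standard inequalities

Let $Y_1,\dots,Y_n$ be independent, each taking values in an interval of length one. Hoeffding's (1963) inequality, in its maximal form, states that

$$\Pr\Big(\max_{s\le n}\sum_{t\le s}(Y_t-\mathbb EY_t)\ge y\Big)\le e^{-2y^2/n}.$$

The same bound holds for downward deviations. We also use that total variation distance is at most $\sqrt{\chi^2}$, and that $1+\chi^2$ is multiplicative over product measures.

### A.2 Switching between stationary policies

Let $\mathcal M_0$ be the set of $4^{K-1}$ mechanisms with payments in $\{0,1/2\}$. A *menu* $m$ assigns each trading action a pair $(\bar x_a,\bar p_a)\in[0,1]\times[0,1/2]$. The policy $\mu[m]$ draws all $x(a)$ and $2p(a)$ as independent Bernoulli variables with means $\bar x_a$ and $2\bar p_a$.

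Let $\mu[m,\eta]=(1-\eta)\mu[m]+\eta\,\mathrm{Unif}(\mathcal M_0)$. This smoothing changes each expected payoff and payment by at most $\eta$. It gives each element of $\mathcal M_0$ probability at least $\eta4^{1-K}$.

In both lemmas below, fix a horizon-free algorithm with regret bound $R$ and a type $\theta\in\Theta$.

**Lemma A.1.** *Let $F$ be a finite set of distributions on $\mathcal M_0$, each giving every element probability at least $\kappa$. Suppose that the principal uses mechanisms in $\mathcal M_0$ for $n$ periods. She then selects $\mu\in F$, using her history and private randomness, and draws from it i.i.d. through period $t$. Then*

$$\mathbb E\sum_{s=n+1}^t\Delta_\mu(a_s,\theta)\le|F|\,\kappa^{-n}R(t).$$

*Proof.* Fix $\mu\in F$ and an $n$-period history $h$ of actions and mechanisms. Let $A(h)$ be the product of the agent's conditional action probabilities along $h$. The probability that $h$ occurs and $\mu$ is selected is at most $A(h)$. Against the stationary policy $\mu$, the probability of $h$ is at least $\kappa^nA(h)$.

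Play after $h$ has the same law in the two cases, and gaps are nonnegative. The event that $\mu$ is selected therefore contributes at most $\kappa^{-n}R(t)$. Sum over $F$. □

**Lemma A.2.** *Suppose that after $n$ periods of mechanisms in $\mathcal M_0$, the principal has an estimate $q\in[0,1/2]$ with at most $Q$ possible values. For each $\varepsilon\in(0,1/2]$, she has a continuation, depending only on $q$ and $\varepsilon$, such that for all $T\ge n$,*

$$\bar v_T(\theta)\ge\theta-\mathbb E(\theta-q)^+-\Pr(q>\theta)-2\varepsilon-\frac nT-\frac{2Q}{\varepsilon}\Big(\frac{4^K}{\varepsilon}\Big)^n\frac{R(T)}T. \tag{3}$$

*Proof.* She plays $\mu[m,\varepsilon/2]$ forever, where $m$ gives every trading action the pair $(1,(q-\varepsilon)^+)$. The claim is trivial if $\theta<\varepsilon$, so assume $\theta\ge\varepsilon$.

On the event $\{q\le\theta\}$, opting out has gap at least $\varepsilon/2$. Apply Lemma A.1 with $\kappa=\varepsilon4^{-K}$. The expected number of opt-outs after period $n$ on this event is at most $(2Q/\varepsilon)(4^K/\varepsilon)^nR(T)$.

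Every other period after $n$ yields an expected payment between $q-2\varepsilon$ and $1/2$. Finally,

$$\mathbb E[q\,\mathbb 1\{q\le\theta\}]\ge\theta-\Pr(q>\theta)-\mathbb E(\theta-q)^+.$$

Together these facts give (3). □

## B Omitted proofs

### B.1 Proof of Theorem 1

■ **The strategy.** Put $d_i=K^{-2i}$ and $\kappa_i=d_i/(K4^K)$. Let $n_0=0$, and let $n_i$ be the least integer above $2n_{i-1}$ such that

$$K^{i-1}\kappa_i^{-n_{i-1}}\,\frac{4K^2R(n_i)}{d_in_i}\le K^{-9i^2}. \tag{4}$$

It exists because $R(T)=o(T)$. Stage $i\le k$ consists of periods $n_{i-1}+1,\dots,n_i$.

The principal keeps a positive weight function on $[0,1/2]$, starting from $f_0\equiv1$. In stage $i$, she takes cutoffs $0=c_0<\dots<c_K=1/2$ that divide $\int f_{i-1}$ into $K$ equal parts. She plays $\mu[m,d_i/(4K)]$, where

$$m(a)=\Big(\frac aK,\ \frac{c_1+\dots+c_a}K\Big).$$

Let $a$ be the action played most often in the stage, with ties broken by index. Put $I_i=[c_a,c_{a+1}]$ and $I_i^+=[c_a-d_i,c_{a+1}+d_i]$. She updates the weights by

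$$f_i=f_{i-1}w_i,\qquad w_i(z)=\big(1+\operatorname{dist}(z,I_i^+)/d_i\big)^{-2}.$$

Note that $d_i^2\le w_i\le1$ on $[0,1/2]$. After stage $k$, she sets $k_0=\lfloor k/4\rfloor$ and

$$q=\max\Big\{0,\ \max_{k_0<i\le k}\min I_i^+\Big\}.$$

She then follows Lemma A.2 with $\varepsilon=K^{-k}$, $n=n_k$ and $Q=K^k$.

■ **Errors are rare.** Say that stage $i$ *errs* if $\theta\notin I_i^+$. Before smoothing, action $b$ pays $(\theta-c_b)/K$ more than action $b-1$. If the stage errs, a neighbor of the most frequent action is therefore better than it by at least $d_i/K$. After smoothing, the gap is still at least $d_i/(2K)$.

The most frequent action is played at least $n_i/(2K)$ times, so the gaps in an erring stage sum to at least $d_in_i/(4K^2)$. There are at most $K^{i-1}$ possible policies in stage $i$. Lemma A.1, Markov's inequality and (4) give

$$\Pr(\text{stage }i\text{ errs})\le K^{-9i^2}.$$

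Let $G$ be the event that no stage after $k_0$ errs. Then $\Pr(G^c)\le2K^{-k}$.

If $j$ is the last erring stage among the first $k_0$, then $f_{k_0}(\theta)^{-2}\le\prod_{i\le j}d_i^{-4}=K^{4j(j+1)}$. If none of them errs, then $f_{k_0}(\theta)=1$. Hence

$$\mathbb E f_{k_0}(\theta)^{-2}\le1+\sum_{j\ge1}K^{4j(j+1)-9j^2}\le2. \tag{5}$$

■ **The estimate is accurate.** Let $Z_i=\int_0^{1/2}f_i$. The integral of $w_i$ outside $I_i$ is at most $4d_i$, and $f_{i-1}\le1$. Thus $Z_i\le Z_{i-1}/K+4d_i$, which gives $Z_k\le5K^{-k}$.

Each $\log w_i$ is $(2/d_i)$-Lipschitz. So $\log f_{k_0}$ is $\Lambda$-Lipschitz, with $\Lambda=3K^{k/2}$.

On $G$, we have $q\le\theta$ and $[q,\theta]\subseteq I_i^+$ for $k_0<i\le k$. Hence $f_k=f_{k_0}$ on $[q,\theta]$, and

$$5K^{-k}\ge\int_q^\theta f_{k_0}\ge e^{-1}f_{k_0}(\theta)\min\{\theta-q,1/\Lambda\}.$$

Put $Y=5eK^{-k}/f_{k_0}(\theta)$. On $G$, either $\theta-q\le Y$ or $\Lambda Y\ge1$. In both cases, $\theta-q\le Y+\Lambda^2Y^2$.

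By (5), $\mathbb E[Y+\Lambda^2Y^2]\le CK^{-k}$ for an absolute constant $C$. Therefore

$$\mathbb E(\theta-q)^++\Pr(q>\theta)\le(C+4)K^{-k}.$$

Let $T_k$ be the first time from which each of the last two terms of (3) stays below $K^{-k}$. The revenue bound follows.

■ **The time required.** Suppose that $R(T)=O(T^\gamma)$ with $\gamma<1$. Then (4) gives $\log n_i=O(in_{i-1}+i^2)$, and (3) gives $\log T_k=O(k(n_k+1))$. Since $i\le n_{i-1}+1$, there is $A=A(K,R)\ge3$ such that

$$n_i\le2^{A(n_{i-1}+1)^2},\qquad T_k\le2^{A(n_k+1)^2}.$$

Put $y_i=4A(n_i+1)^2$. Then $y_0=4A$, and

$$y_i\le16A\,2^{y_{i-1}/2}\le2^{y_{i-1}}.$$

Consequently $T_k\le2^{y_k}\le\operatorname{tow}(k+1+\log^*(4A))$. □

### B.2 Proof of Corollary 1

The first claim is immediate from Theorem 1. For the second, take a full-support prior that puts almost all its mass on the lowest positive type. That type is the unique optimal posted price, so no-DRE requires the rent to have a positive lower limit. By Theorem 1 and (1), its upper limit is at most zero along every $o(1)$-optimal sequence. □

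### B.3 Proof of Theorem 2

■ **Parameters.** Let $Q\ge2$ be an integer and $\varepsilon=1/(2Q)$. For $g\ge1$, put

$$\zeta=4g/\varepsilon^3,\qquad H=\lceil16\zeta^2/\varepsilon^5\rceil,\qquad J=\lceil\varepsilon^{-6}e^{8\zeta^2/\varepsilon}\rceil,\qquad n=H^{QJ}.$$

Then $\operatorname{llog}n\le C_1g^2\varepsilon^{-7}$ for an absolute constant $C_1$. Take $g=C_2\varepsilon^{-7\beta/(1-2\beta)}$. Because $2\beta<1$, a sufficiently large $C_2$, independent of $\varepsilon$, ensures that

$$R(t)\le g\sqrt t\ \text{ for all }t\le n,\qquad\operatorname{llog}n=O\big(\varepsilon^{-7/(1-2\beta)}\big). \tag{6}$$

■ **The strategy.** Let $\nu=\mu[m]$, where $m$ gives every trading action the pair $(1/2,\varepsilon/4)$. Put $\delta_j=\zeta H^{-j/2}\le1/4$. For $1\le r\le Q$, define $\nu_{r,j}$ in the same way as $\nu$, except that action $1$ gets the pair

$$(1/2+\delta_j,\ \varepsilon/4+r\varepsilon\delta_j).$$

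Block $j\in\{1,\dots,QJ\}$ consists of the periods in $(H^{j-1},H^j]$. Divide the blocks into $Q$ consecutive groups of $J$. In each group $r$, the principal chooses a block $j_r$ uniformly and independently. She plays $\nu_{r,j_r}$ in block $j_r$, and $\nu$ in all other periods up to $n$.

Answer $r$ is *yes* if action $1$ is played in at least half of block $j_r$, and *no* otherwise. A yes is *wrong* if $\theta\le(r-1)\varepsilon$. A no is *wrong* if $\theta\ge(r+1)\varepsilon$.

■ **The probes are hard to detect.** The Bernoulli formula for $\chi^2$ gives

$$1+\chi^2(\nu_{r,j}\,\|\,\nu)\le(1+4\delta_j^2)(1+4\delta_j^2/\varepsilon)\le e^{8\delta_j^2/\varepsilon}. \tag{7}$$

Consider the mechanisms of one group. Their likelihood ratio with respect to i.i.d. draws from $\nu$ is the average of $J$ block likelihood ratios. Under $\nu$, these are independent, with mean one and variance at most $e^{8\zeta^2/\varepsilon}$. The group therefore has $\chi^2\le\varepsilon^6$, and total variation distance at most $\varepsilon^3$, from i.i.d. $\nu$.

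Condition on $j_r=j$. The first $H^{j-1}$ mechanisms are then within total variation $Q\varepsilon^3\le\varepsilon^2$ of i.i.d. $\nu$. Over those periods, the $\chi^2$ divergence of i.i.d. $\nu_{r,j}$ from i.i.d. $\nu$ is at most $e^{8\zeta^2/(\varepsilon H)}-1\le\varepsilon^4$, by (7).

It follows that the first $H^j$ mechanisms are within total variation $2\varepsilon^2$ of i.i.d. $\nu_{r,j}$. They do not depend on the agent's actions, so the same bound holds for the law of play.

■ **The answers are reliable.** Consider the stationary policy $\nu_{r,j}$. If $\theta\le(r-1)\varepsilon$, action $1$ is worse than action $2$ by at least $\varepsilon\delta_j$. This is where $K\ge3$ is used. If $\theta\ge(r+1)\varepsilon$, the other trading actions have a positive payoff, and action $1$ beats every other action by at least $\varepsilon\delta_j$.

A wrong answer thus requires gaps summing to at least $\varepsilon\delta_jH^j/4=gH^{j/2}/\varepsilon^2$. By (6), this has probability at most $\varepsilon^2$ under $\nu_{r,j}$. It has probability at most $3\varepsilon^2$ under the actual strategy. So with probability at least $1-2\varepsilon$, no answer is wrong.

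Let $q=(r^*-1)\varepsilon$, where $r^*$ is the largest index answered yes, and let $q=0$ if there is none. Suppose that no answer is wrong. Then $q\le\theta$. If $\theta\ge2\varepsilon$, the index $\lfloor\theta/\varepsilon\rfloor-1$ is answered yes. In all cases, $q\ge\theta-3\varepsilon$.

■ **Extraction.** Apply Lemma A.2. Since $R(T)=O(T^{2/3})$, it gives $\bar v_T(\theta)\ge\theta-O(\varepsilon)$ once $\log T\ge C_3n\log(1/\varepsilon)$. By (6), this condition holds whenever

$$\log\log\log T\ge C_4\,\varepsilon^{-7/(1-2\beta)}.$$

Choose the largest $Q$ that satisfies this inequality. □

### B.4 Proof of Theorem 3

Write $\psi(T)=\sqrt{T\operatorname{llog}T}$, and consider a level with parameter $L$. The active set is never empty, so a completed epoch $j$ lasts at least $\ell_j4^j$ periods. Every epoch $j$ lasts at most $K\ell_j4^j$ periods.

Let $J$ be the largest $j$ such that $j=1$ or $\ell_{j-1}4^{j-1}\le T$. No later epoch can begin by time $T$. If $J\ge2$, then $\ell_J4^J\le8T$ and $\ell_J=O(L\operatorname{llog}T)$. If $J=1$, then $\ell_J2^J=32L$. In either case,

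$$\sum_{j\le J}B_j\le50KL\ell_J2^J=O\big(L^2\psi(T)\big). \tag{8}$$

#### B.4.1 Regret

Fix a stationary $\mu$, and let $m(a)$ be the mean allocation and payment of action $a$. Fix a level. Regard all observations scheduled for an epoch as drawn at its start, so that $\hat m_j$ is defined even if the epoch is interrupted. For each epoch that begins, put

$$\xi_j=\max_a\big(\|\hat m_j(a)-m(a)\|-2^{-e_j(a)}\big)^+,$$

and let $\xi_0=0$.

By Hoeffding's inequality, an average of $n$ outcomes has error above $y$ with probability at most $4e^{-ny^2/2}$. Take $n=\ell_j2^{j+e_j(a)}$ and $y=2^{-e_j(a)}+s$, where $s\ge0$. Then $ny^2\ge\ell_j(1+2^{j+1}s)$. Conditional on the history at the start of epoch $j$, we obtain

$$\Pr(\xi_j>s)\le4Ke^{-\ell_j/2-\ell_j2^js},\qquad\text{and hence}\qquad\mathbb E\xi_j\le2^{-j}. \tag{9}$$

The next lemma holds on every sample path, however inaccurate the early estimates were.

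**Lemma B.1.** *If epoch $j+1\ge1$ begins with pool $I$, then for every action $a$ and every $z$ in the closure of $I$,*

$$\Delta_\mu(a,z)\le24L\,2^{-e_{j+1}(a)}+2\xi_j.$$

*Proof.* Gaps are at most one, so we may assume $e_{j+1}(a)\ge2$. In particular, $j\ge1$. For each action $b$, choose $m'(b)$ on the segment from $m(b)$ to $\hat m_j(b)$ such that

$$\|m'(b)-m(b)\|\le\xi_j,\qquad\|m'(b)-\hat m_j(b)\|\le2^{-e_j(b)}.$$

The consistency test of epoch $j$ was passed. Hence, whenever $b$ was active at the start of an epoch $i\le j$,

$$\|\hat m_i(b)-m'(b)\|\le3\cdot2^{-i}=\tau_i/2. \tag{10}$$

Fix $z\in I$, and let $b^*$ be optimal for $z$ under $m'$. The type $z$ belongs to all earlier pools. As long as $b^*$ is active, (10) shows that in each epoch $i\le j$, we have $\hat u_{b^*}(z)\ge\hat u_b(z)-\tau_i$ for all active $b$.

Thus Step 4 does not remove $b^*$. Neither does Step 3, since $b^*\in S^+$ implies $\varphi(z)\ge-\tau_i$, and $b^*\in S^-$ implies $\varphi(z)\le\tau_i$. By induction, $b^*$ is active throughout epochs $1,\dots,j$.

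Now let $i=e_{j+1}(a)-1$. Action $a$ survived Step 4 of epoch $i$, so $\hat u_a(z')\ge\hat u_{b^*}(z')-\tau_i$ for some $z'$ in the pool at that time. Step 3 had terminated, so

$$|\hat x_i(a)-\hat x_i(b^*)|\,|z-z'|\le L\tau_i.$$

By (10), the gap of $a$ for type $z$ under $m'$ is at most $(L+2)\tau_i\le24L2^{-e_{j+1}(a)}$. Passing from $m'$ to $m$ adds at most $2\xi_j$. Continuity extends the bound to the closure of $I$. □

**Lemma B.2.** *Under stationarity, level $k+1$ is reached with probability at most $L_{k+1}^{-8}$.*

*Proof.* Condition on reaching level $k$, and write $L=L_k$. Call epoch $j$ *unlucky* if $\xi_j>0$, or if the running sum in its loss test ever falls more than $K\ell_j2^j$ below its conditional mean. By (9) and the maximal inequality, epoch $j$ begins and is unlucky with probability at most

$$4Ke^{-\ell_j/2}+e^{-2K\ell_j}\le5Ke^{-8L}j^{-8}.$$

The sum over $j$ is at most $10Ke^{-8L}\le2^{-8L}=L_{k+1}^{-8}$.

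Suppose that no epoch is unlucky. For $i\le e_j(a)$, both $\hat m_i(a)$ and $\hat m_j(a)$ are within $2^{-i}$ of $m(a)$. So every consistency test is passed.

Opting out pays zero. Lemma B.1 therefore shows that in epoch $j$, the mean payoff of action $a$ to type $\inf I$ is at least $-24L2^{-e_j(a)}$. Every partial sum of these means is at least $-24KL\ell_j2^j$. The running sum then stays at or above $-B_j$, and the level never ends. □

By Lemma B.1, the gaps incurred in epoch $j$ sum to at most

$$24KL\ell_j2^j+2K\ell_j4^j\xi_{j-1}.$$

Conditional on reaching the level, the expected contribution of epoch $j$ is at most $B_j$, by (9). Add the waiting period and use (8). Conditional on being reached, level $k$ contributes regret $O(L_k^6\psi(T))$. By Lemma B.2, total regret is

$$O(\psi(T))\Big(L_1^6+\sum_{k\ge2}L_k^{-2}\Big)=O(\psi(T)).$$

This proves part 1.

#### B.4.2 Losses

From now on the principal is arbitrary. Let $z_t$ be the infimum of the pool in period $t$. By the loss test, the sum of $z_tx_t(a_t)-p_t(a_t)$ over any initial part of epoch $j$ is at least $-B_j-1/2$. Waiting periods contribute zero.

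Only levels with $L_k^6\le T$ can sample by time $T$, and their values of $L_k^2$ sum to at most $2T^{1/3}$. By (8), on every path,

$$\frac1T\sum_{t\le T}\big(z_tx_t(a_t)-p_t(a_t)\big)\ge-\lambda_T,\qquad\lambda_T=O\big(T^{-2/3}\psi(T)\big)=O(T^{-1/7}). \tag{11}$$

Since $z_t\le\theta$, part 2 follows.

#### B.4.3 Rents

Fix $T$ and a deterministic strategy of the principal. The type affects play only through the outcomes of splits. By induction, the types that share a sequence of outcomes are exactly the members of the corresponding pool. The pools at time $T$, which we call *terminal*, thus partition $[0,1/2)$ into finitely many intervals.

**Lemma B.3.** *For each $\alpha>0$ there is $C_\alpha\ge1$, depending only on $\alpha$ and $K$, such that at most $C_\alpha K^{\log^*T}$ terminal pools cover $[0,1/2)$ except for a set of Lebesgue measure at most $\alpha$.*

*Proof.* Since $L_k\ge\operatorname{tow}(k)$, only levels $k\le\log^*T$ can contain a split by time $T$.

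Divide each type's run through these levels into *stretches*. A stretch starts at the beginning of a level or just after a middle move. It ends at the next middle move, at the end of the level, or at time $T$, whichever comes first.

Consider all the types that start a stretch of level $k$ together, in a pool $I$. The two outer branches of a split receive disjoint nonempty subsets of the active set, and active sets only shrink during a stretch. By induction on $|S|$, these types encounter at most $K-1$ splits in total during the stretch. Moreover:

- at most $K$ pools finish the stretch without a middle move;
- at most $K-1$ pools finish it with a middle move, and by (2) their total length is at most $2K^2|I|/L_k$.

Let $r_k(\theta)$ be the number of middle moves of type $\theta$ in level $k$. By the second fact, the set $\{r_k\ge r\}$ has measure at most $\frac12(2K^2/L_k)^r$. Hence $\int r_k\le2K^2/L_k$. Since $L_k\ge2^{k-1}\cdot8K^2$,

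$$\int_0^{1/2}\sum_kk\,r_k(\theta)\,d\theta\le1.$$

So $\sum_kk\,r_k(\theta)\le1/\alpha$ outside a set of measure at most $\alpha$.

The number of sequences $(r_k)$ of nonnegative integers satisfying this inequality is finite and depends only on $\alpha$. Fix one such sequence. It allows at most $\log^*T+1/\alpha$ stretches and specifies which of them end in a middle move. Each stretch then has at most $K$ outcomes. The sequence therefore accounts for at most $K^{\log^*T+1/\alpha}$ terminal pools. □

To prove part 3, put

$$\alpha=\frac{\rho}{3D},\qquad N=C_\alpha K^{\log^*T},\qquad w=\frac\alpha N,\qquad c=\frac{\alpha\rho}{C_\alpha}.$$

Let $z(\theta)$ be the infimum of the terminal pool of $\theta$. Let $E$ be the set of types that lie outside the pools of Lemma B.3 or satisfy $\theta-z(\theta)<w$.

The complement of $E$ consists of at most $N$ intervals. So $E$ consists of at most $N+1$ intervals, of total length at most $\alpha+Nw=2\alpha$. The assumption on $\pi$, together with $\alpha\le1/6$, gives

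$$\pi(E)\le2D\alpha+(N+1)\frac{\alpha\rho}N\le\rho.$$

Let $X(\theta)$ be the time-average allocation. Pools only shrink, so $z_t\le z(\theta)\le\theta$. Inequality (11) then yields

$$\bar u_T(\theta)\ge(\theta-z(\theta))X(\theta)-\lambda_T,\qquad\bar v_T(\theta)\le X(\theta)/2+\lambda_T.$$

Since $X\le1$ and $w\le1/2$,

$$\bar u_T(\theta)\ge w\big(X(\theta)-\mathbb 1_E(\theta)\big)-\lambda_T\ge w\big(2\bar v_T(\theta)-\mathbb 1_E(\theta)\big)-2\lambda_T.$$

Taking expectations under $\pi$ gives

$$\mathbb E_\pi\bar u_T\ge w\big(2\,\mathbb E_\pi\bar v_T-\rho\big)-2\lambda_T.$$

A randomized principal is deterministic conditional on her random seed, which is independent of $\theta$. Averaging over the seed extends this inequality to every strategy. If revenue is at least $\rho$, the rent is at least

$$w\rho-2\lambda_T=cK^{-\log^*T}-O(T^{-1/7}).$$

This proves part 3. □

### B.5 Proof of Corollary 2

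For part 1, apply Theorem 1 with $k=\log^*T-k_R-1$, so that $T_k\le T$. A $1/T$-optimal strategy earns revenue at least $\mathbb E_\pi\theta-O(K^{-\log^*T})$. Inequality (1) then bounds the rent.

For part 2, the upper bound follows from part 1 and the regret bound of PE-R. The argument just given also shows that revenue against PE-R exceeds $\rho=\mathbb E_\pi\theta/2>0$ for all large $T$. Part 3 of Theorem 3 gives the lower bound, because $T^{-1/7}=o(K^{-\log^*T})$.

Part 3 follows from Theorem 2 and (1), because every negative power of $\log\log\log T$ is $o(K^{-\log^*T})$. □
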